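# Minimax Online Learning of Functional Principal Components for Multidimensional Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsely observed random fields often arrive in streams that are too long to store. Nanshan, Zhang and Cao (2025) estimate their principal components by averaged Riemannian stochastic gradient descent on penalized tensor product splines. Their theory concerns a stationary point of the penalized risk in a fixed basis, and leaves convergence to the true components open. We let the basis grow and prove that, with a streaming initialization, one pass over $N$ subjects attains the minimax rates $N^{-s/(2s+d)}$ in $L^2$ and $(\log N/N)^{s/(2s+d)}$ in the uniform norm. This holds for every dimension $d$ and every Hölder smoothness $s>0$, with memory linear in the basis size. The iterates are not assumed bounded, and the bounds hold simultaneously over all admissible smoothing parameter paths, including paths selected in hindsight. We also establish pointwise asymptotic normality about the true eigenfunctions. For a fixed basis, we identify a shift in the limit law caused by dynamic tuning.

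## 1 Introduction

Functional principal component analysis (FPCA) describes a random function through a few eigenfunctions of its covariance, the functional principal components (FPCs). On a $d$-dimensional domain the covariance has $2d$ arguments and is expensive to store. For data streams it is therefore attractive to update the FPCs directly. This article asks whether doing so costs statistical accuracy.

Batch theory follows two approaches. The first smooths the covariance and then diagonalizes it. For curves, Hall, Müller and Wang (2006) and Yan and Yao (2026) obtain optimal $L^2$ rates, Zhou, Wei and Yao (2025) obtain uniform rates, and Cai, Li and Hu (2026) develop uniform inference. Chen and Jiang (2017) treat multidimensional domains. The second approach fits a low-rank spline model. Paul and Peng (2009) and He, Huang and He (2024) give its $L^2$ rates for $d=1$.

In the online setting, Yang and Yao (2023) update the whole covariance surface. Nonparametric theory for stochastic gradient methods is available for least squares regression, where the recursion is linear (Zhang and Simon, 2022; Liu, Shang and Yang, 2023; Chen et al., 2027). Limit theory for averaged Riemannian stochastic gradient descent (RSGD) has been developed on a fixed manifold (Tripuraneni et al., 2018; Guan, Jiang and Na, 2026; Chang, Hu and Liu, 2026).

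The closest work is Nanshan, Zhang and Cao (2025), abbreviated NZC, who introduced the algorithm studied here. With a fixed basis and iterates assumed to stay in a compact set, their Theorem 1 shows that the gradient of the penalized risk tends to zero. Their Theorem 2 states asymptotic normality about the limiting stationary point. That point is generally biased, and the remark following their Theorem 1 leaves the statistical theory open.

We make three contributions. First, we prove that the averaged iterate converges to the true FPCs at the minimax $L^2$ and uniform rates, for all $s>0$ and $d\ge1$. Boundedness of the iterates is proved along the way, and the tuning path may depend on the entire stream. Second, we prove pointwise normality about the true FPCs, for a number of basis functions that may be any power of $N$ below one. Third, for a fixed basis, we show that tuning can move the centre of the limit law by more than $N^{-1/2}$. To our knowledge, the first two results are new for one-pass FPCA with memory linear in the basis size, even when $d=1$.

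Section 2 sets out the model. Sections 3 and 4 describe the algorithm and its tuning. Section 5 states the results, and Section 6 concludes. All proofs are in the supplementary materials that follow.

## 2 Online FPCA for Multidimensional Data

### 2.1 FPCs and Spline Representation

Subject $i$ supplies $y_{ij}=X_i(t_{ij})+\varepsilon_{ij}$ for $1\le j\le m_i$. Here $X_i$ is a centred random field on $\mathcal T=[0,1]^d$ with covariance $\gamma=\sum_r\lambda_r\phi_r\otimes\phi_r$, and the errors have variance $\sigma^2$. The target is $\Phi_0=(\phi_1,\dots,\phi_R)$, with $R$ fixed.

Let $\mathbb S$ be the space of tensor product splines of a fixed degree, with simple knots cutting each axis into $J$ equal parts. Its dimension is $p\asymp J^d$. For row vectors of functions $U,V$, write $U^*V=\int U^\top V$. A candidate $\Phi\in\mathbb S^R$ satisfies $\Phi^*\Phi=I$. In terms of basis coefficients $\Theta$ and the Gram matrix $G$, this is the Stiefel constraint $\Theta^\top G\Theta=I$.

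As in NZC, the variance parameters are $\Lambda_\eta=\mathrm{Diag}(e^{\eta_r}+\delta)$ and $e^\zeta+\delta$, for a small $\delta>0$. Put $\vartheta=(\eta,\zeta)$ and $\Psi=(\Phi,\vartheta)$, with true value $\Psi_0=(\Phi_0,\vartheta_0)$. The candidates form a manifold $\mathcal M$ in $\mathbb V=\mathbb S^R\times\mathbb R^{R+1}$. Viewing $\vartheta$ as a constant function gives $\mathbb V$ the $L^2$ inner product and the $L^\nu$ norms $\|\cdot\|_\nu$.

### 2.2 Objective Function

Let $\gamma_\Psi(x,t)=\Phi(x)\Lambda_\eta\Phi(t)^\top$ and $\Sigma_i=[\gamma_\Psi(t_{ij},t_{il})]_{j,l}+(e^\zeta+\delta)I$. NZC use the loss
$$\ell_i(\Psi)=y_i^\top\Sigma_i^{-1}y_i+\log|\Sigma_i|. \tag{1}$$
If $\gamma$ has rank above $R$, the minimizer of its expectation need not consist of eigenfunctions of $\gamma$. To cover that case we also treat the weighted Frobenius loss
$$\ell_i(\Psi)=\sum_{j\ne l}\frac{\{y_{ij}y_{il}-\gamma_\Psi(t_{ij},t_{il})\}^2}{\tilde g(t_{ij})\tilde g(t_{il})}. \tag{2}$$
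The weight $\tilde g$ is chosen in advance and is bounded away from zero and infinity. With (2), the coordinate $\zeta$ is dropped.

The roughness penalty is $h(\Psi)=\sum_{|\kappa|=q}c_\kappa\int|\partial^\kappa\Phi|^2$, where $c_\kappa\ge0$ and $q\ge1$ does not exceed the spline degree. Set $f_k(\Psi;\tau)=\ell_k(\Psi)+\tau h(\Psi)$ and $F=\mathbb Ef_k$. We use one subject per iteration. A mini-batch of fixed size is a single loss with more locations, and the same proofs apply.

## 3 Riemannian Stochastic Gradient Descent

Write $\mathrm{sym}(A)=(A+A^\top)/2$. The tangent projection and the retraction at $\Psi$ are
$$\mathcal P_\Psi(U,\theta)=\big(U-\Phi\,\mathrm{sym}(\Phi^*U),\theta\big),\qquad \mathcal R_\Psi(U,\theta)=\big((\Phi+U)Z^{-1},\vartheta+\theta\big),$$
where $Z$ is either the positive square root or the upper Cholesky factor of $I+U^*U$. The Riemannian gradient is $\nabla f_k=\mathcal P_\Psi\partial f_k$, with $\partial f_k$ the gradient in $\mathbb V$.

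Fix $\alpha_0>0$ and $1/2<\alpha<1$. Put $\alpha_k=\alpha_0k^{-\alpha}$, $k_0=\lceil N/\log N\rceil$ and $k_1=2k_0$.

**Algorithm 1.**

1. *Initialization, on subjects $i\le k_0$.* Cut $\mathcal T$ into $\lceil\log N\rceil^d$ equal cubes. On each product $Q\times Q'$ of cubes, average $y_{i1}y_{i2}$ over subjects with $m_i\ge2$ and $(t_{i1},t_{i2})\in Q\times Q'$. Symmetrize to obtain a kernel $\tilde\gamma$. For one cube $Q$, estimate $\sigma^2$ by the average of $y_{i1}^2$ over $t_{i1}\in Q$, minus the value of $\tilde\gamma$ on $Q\times Q$. Form $\Psi_{k_0}$ from this estimate and the top $R$ eigenpairs of $\tilde\gamma$, projecting the eigenfunctions onto $\mathbb S$ and orthonormalizing them. If this is undefined, start anywhere.
2. *Updates.* For $k_0<k\le N$, set $\Psi_k=\mathcal R_{\Psi_{k-1}}\{-\alpha_k\nabla f_k(\Psi_{k-1};\tau_k)\}$.
3. *Averaging.* Set $\bar\Psi_{k_1+1}=\Psi_{k_1+1}$, and thereafter $\bar\Psi_k=\mathcal R_{\bar\Psi_{k-1}}\{(k-k_1)^{-1}\mathcal R^{-1}_{\bar\Psi_{k-1}}(\Psi_k)\}$.

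Steps 2 and 3 are the recursions of NZC, with the average started after a burn-in. Because $G$ is a Kronecker product of banded matrices, each update takes $O(p)$ time and memory. Step 1 accumulates $O(\log^{2d}N)$ numbers. We denote the estimated FPCs in $\bar\Psi_N$ by $\bar\phi_1,\dots,\bar\phi_R$.

## 4 Dynamic Tuning

NZC select $\tau_k$ by a beam search. Which branch survives depends on later data, so the selected path need not be adapted to the stream. We handle this by bounding the error over a whole class of paths.

Fix a small $\epsilon>0$ and a deterministic cap $\tau_{\max}=O(J^{-2q})$. With $\omega_N=N^{-(1-\alpha)/2-\epsilon}$, the *admissible paths* are
$$\mathcal A_N=\Big\{(\tau_k)_{k_0<k\le N}:\ 0\le\tau_k\le\tau_{\max},\ \ \max_{k,l}|\tau_k-\tau_l|\le J^{-2q}\omega_N\Big\}.$$

The exploration rule of NZC gives $|\log\tau_{k+1}-\log\tau_k|=O(k^{-\beta})$. Along any branch, $\log\tau_k$ then varies by $O(k_0^{1-\beta})$ after time $k_0$. Suppose the initial candidates are at most $\tau_{\max}/2$ and $\beta>(3-\alpha)/2$, which is the range in their Theorem 2. Then every branch is admissible for small $\epsilon$ and large $N$. Any $\beta>1$ is covered by taking $\alpha$ close to one.

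If $\tau_{\max}\le J^{-2q}\omega_N$, every sequence in $[0,\tau_{\max}]$ is admissible, however much it oscillates.

## 5 Convergence Analysis

**Assumption 1.** Subjects are i.i.d., with $1\le m_i\le\bar m$ and $P(m_i\ge2)>0$. The locations are i.i.d. with a density $g$ bounded away from zero and infinity. The errors are i.i.d. and centred. The field, $m_i$, the locations and the errors are mutually independent.

**Assumption 2.** For every $\nu\ge1$, $\sup_t\mathbb E|X(t)|^\nu+\mathbb E|\varepsilon|^\nu<\infty$.

**Assumption 3.** The covariance is continuous, $\lambda_1>\dots>\lambda_R>\lambda_{R+1}$, and $\delta<\min(\lambda_R,\sigma^2)$. The functions $\phi_1,\dots,\phi_R$ belong to the Hölder class $C^s$, where $s>0$ does not exceed the spline degree.

**Assumption 4.** Either the loss is (1) and $\lambda_{R+1}=0$, or the loss is (2) and $\|\tilde g-g\|_\infty=O(J^{-s})$.

**Assumption 5.** $N^\epsilon\le p\le N^{2\alpha-1-\epsilon}$.

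None of these conditions involves the iterates, and Gaussianity is not required. Assumption 2 is stronger than the moment conditions of NZC. Under Assumption 4, loss (1) needs no knowledge of the design density, while loss (2) allows infinite rank. The signs of the $\phi_r$ are chosen to match the initial estimate. Define the bias level
$$b_N=J^{-s}+\tau_{\max}J^{2q-\min(s,q)}.$$

**Theorem 1.** *Suppose Assumptions 1–5 hold. There is a constant $C$ such that, for large $N$ and with probability at least $1-N^{-2}$, Algorithm 1 is well defined on every admissible path and*
$$\sup_{\mathcal A_N}\|\bar\Psi_N-\Psi_0\|_\infty\le C\{(p\log N/N)^{1/2}+b_N\}.$$
*Moreover, $\sup_{\mathcal A_N}\|\bar\Psi_N-\Psi_0\|_2=O_P\{(p/N)^{1/2}+b_N\}$.*

*In particular, let $\alpha>(s+d)/(2s+d)$ and $\tau_{\max}=O(J^{-q-\max(q,s)})$. Then, for each $r\le R$,*
$$\sup_{\mathcal A_N}\|\bar\phi_r-\phi_r\|_2=O_P\big(N^{-s/(2s+d)}\big)\quad\text{if }J\asymp N^{1/(2s+d)},$$
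$$\sup_{\mathcal A_N}\|\bar\phi_r-\phi_r\|_\infty=O_P\big\{(\log N/N)^{s/(2s+d)}\big\}\quad\text{if }J\asymp (N/\log N)^{1/(2s+d)}.$$

The constants depend on the distribution only through the bounds and gaps in the assumptions and the modulus of continuity of $\gamma$. If the horizon is unknown, run the algorithm afresh on each segment $(2^j,2^{j+1}]$ and report the last completed run. By the Borel–Cantelli lemma, the uniform rate then holds almost surely, up to signs.

**Remark.** No estimator, batch or online, has better worst-case rates. Take $R=1$, $m_i=2$, uniform locations and Gaussian errors. Let $X=\pm f$ with a fair random sign, where $f$ lies in a small $C^s$ ball around the constant $1$. Such data can be generated from $2N$ regression observations $f(t)+\varepsilon$ by multiplying each pair by a random sign. Now $f=\phi_1\int f/\int\phi_1$, and the regression sample estimates $\int f$ at rate $N^{-1/2}$. A faster estimator of $\phi_1$ would thus give a faster estimator of $f$. But the two displayed rates are the minimax rates for regression over a $C^s$ ball (Stone, 1982).

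For the limit law, let $\Pi$ be the $L^2$ projection onto $\mathbb S$, and put
$$\Phi^\circ=\Pi\Phi_0\{(\Pi\Phi_0)^*\Pi\Phi_0\}^{-1/2},\qquad\Psi^\circ=(\Phi^\circ,\vartheta_0). \tag{3}$$
Let $H$ be the Riemannian Hessian of $F(\cdot;\tau)$ at $\Psi^\circ$. The sandwich variance $V_r(t)$ is the variance of the $r$th component of $H^{-1}\nabla\ell_k(\Psi^\circ)$ at $t$, computed with $\tau$ held fixed.

**Theorem 2.** *Suppose Assumptions 1–5 hold, the error law is not supported on two points, and $b_N=o\{(p/N)^{1/2}\}$. Let $\tau\in[0,\tau_{\max}]$ depend at most on the first $k_0$ subjects. Let the path be any data-dependent element of $\mathcal A_N$ with $\max_k|\tau_k-\tau|\le J^{-2q}\omega_N$. Then $V_r(t)\asymp p$ uniformly in $t$, and*
$$\sup_{t\in\mathcal T}\sup_{z\in\mathbb R}\Big|P\Big[\{N/V_r(t)\}^{1/2}\{\bar\phi_r(t)-\phi_r(t)\}\le z\Big]-P\{\mathcal N(0,1)\le z\}\Big|\to0 .$$

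The bias condition holds, for example, with $J\asymp N^{1/(2s+d)}\log N$ and the choices of $\alpha$ and $\tau_{\max}$ in Theorem 1. The tuning condition covers a beam search started from one value, and arbitrary tuning below $J^{-2q}\omega_N$.

Confidence intervals do not require an estimate of $V_r(t)$. Run a fixed number of copies on disjoint substreams of equal length with a common deterministic $\tau$, align their signs, and form Student's interval, as in Ibragimov and Müller (2010). By Theorem 2, its coverage of $\phi_r(t)$ tends to the nominal level.

Our last result returns to the fixed basis of NZC. Let $\bar\tau$ be the mean of $\tau_k$ over $k_1<k\le N$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $J$ is fixed. Let $\Psi_\star$ be a stationary point of $F(\cdot;\tau_\star)$, for a fixed $\tau_\star\ge0$, with positive definite Hessian $H$ and gradient covariance $\mathcal S$. Start Step 2 from any $\Psi_{k_0}$ that converges to $\Psi_\star$ in probability.*

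*(a) If $|\tau_k-\tau_\star|\le Ck^{1-\beta}$ with $\beta>\max(5/4,\alpha+1/2)$, then, however the path depends on the data,*
$$\sqrt N\{\bar\Psi_N-\Psi_\star+(\bar\tau-\tau_\star)H^{-1}\nabla h(\Psi_\star)\}\xrightarrow{d}\mathcal N(0,H^{-1}\mathcal SH^{-1}).$$

*(b) If $\tau_k=\tau_\star+k^{1-\beta}$ with $(3-\alpha)/2<\beta<3/2$, then*
$$N^{\beta-1}(\bar\Psi_N-\Psi_\star)\xrightarrow{P}-(2-\beta)^{-1}H^{-1}\nabla h(\Psi_\star).$$

The path in (b) satisfies the increment condition in Theorem 2 of NZC. For the average studied here, that condition therefore does not justify centring at $\Psi_\star$ when $\nabla h(\Psi_\star)\ne0$. By (a), any $\beta>3/2$ does.

## 6 Conclusion

One pass of averaged RSGD recovers multidimensional FPCs at the best rates available to batch methods, and supports pointwise inference on the true components. The results require a consistent start, which Step 1 supplies, and a choice of $J$ that depends on $s$. They do not cover penalties much heavier than $J^{-2q}$ or the AdaGrad variant of NZC. Selection among widely separated smoothing parameters is covered by Theorem 1 but not by Theorem 2.

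---

## SUPPLEMENTARY MATERIALS

The main step is Lemma S2, a pathwise uniform-norm stability bound for the linearized recursion. Sections S1–S3 use only Assumptions 1 and 2 and $p\le N^{2\alpha-1}$.

### S1 Preliminaries

Constants $c,C>0$ do not depend on $N$, $J$ or the path, and $N$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. We write $Y\prec y$ if, for every $\epsilon'>0$, $|Y|\le N^{\epsilon'}y$ w.o.p. Our estimates are uniform in their indices, so unions over polynomially many indices are harmless. Operator norms carry the subscript of the underlying norm. Put
$$\rho=(pN^{-\alpha})^{1/2},\qquad A_{j,k}=\sum_{j<i\le k}\alpha_i .$$
Then $N^{-\alpha/2}\le\rho\le N^{-(1-\alpha)/2}$, and $cN^{-\alpha}\le\alpha_k\le CN^{-\alpha}\log N$ for $k_0<k\le N$.

We use two published inequalities. For real martingale differences and $\nu\ge2$ (Burkholder, 1973),
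$$\mathbb E\Big|\sum x_k\Big|^\nu\le C_\nu\Big\{\mathbb E\Big(\sum\mathbb E_{k-1}x_k^2\Big)^{\nu/2}+\sum\mathbb E|x_k|^\nu\Big\}.$$
For independent centred symmetric $n\times n$ matrices with $\|Y_k\|\le L$ and $\|\sum\mathbb EY_k^2\|\le v$, Bernstein's inequality (Tropp, 2012) gives
$$P\Big(\Big\|\sum Y_k\Big\|\ge z\Big)\le2n\exp\{-z^2/(2v+2Lz/3)\}.$$

**Splines.** The Gram matrix of normalized univariate B-splines is banded and uniformly well conditioned. The entries of its inverse therefore decay geometrically away from the diagonal (Demko, 1977). Taking tensor products, the kernel $\pi$ of $\Pi$ satisfies
$$|\partial_t^\kappa\pi(x,t)|\le CJ^{d+|\kappa|}e^{-cJ|x-t|},\qquad|\kappa|\le q. \tag{S1}$$
Also $\pi(t,t)\ge cp$, since some B-spline exceeds $c$ at $t$ and has squared norm at most $C/p$. Equivalence of norms for polynomials on each cell gives $\|v\|_\infty\le C_\nu p^{1/\nu}\|v\|_\nu$ on $\mathbb V$.

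The gradient of $h$ is given by the positive semidefinite operator
$$\Gamma\Phi=2\sum_\kappa c_\kappa\int\partial^\kappa_t\pi(\cdot,t)\,\partial^\kappa\Phi(t)\,dt .$$
By (S1), $\Gamma\Pi$ has a kernel bounded by $CJ^{d+2q}e^{-cJ|x-t|}$. Hence $\|\Gamma\|_2+\|\Gamma\|_\infty\le CJ^{2q}$.

For $f\in C^s$, subtract its Taylor polynomial at $t$, which $\Pi$ reproduces, and apply (S1). This gives $|\Pi f(t)-f(t)|\le CJ^{-s}$, and $|\partial^\kappa\Pi f(t)|\le CJ^{q-\min(s,q)}$ for $|\kappa|=q$. Consequently,
$$\|\Pi f-f\|_\infty\le CJ^{-s},\qquad\|\Gamma\Pi f\|_\infty\le CJ^{2q-\min(s,q)}. \tag{S2}$$

**Geometry.** Let $\Psi,\Psi'\in\mathcal M$ be bounded, put $\Delta=\Psi'-\Psi$, and let $v$ be tangent at $\Psi$. For small $\|\Delta\|_\infty$ and $\|v\|_\infty$,
$$\|\mathcal R_\Psi(v)-\Psi-v\|_\infty\le C\|v\|_2^2,\qquad
\|\mathcal P_\Psi\Delta-\Delta\|_\infty+\|\mathcal R_\Psi^{-1}(\Psi')-\Delta\|_\infty\le C\|\Delta\|_2^2. \tag{S3}$$
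The first bound holds because $Z=I+O(\|v\|_2^2)$. The projection bound follows from $2\,\mathrm{sym}\{\Phi^*(\Phi'-\Phi)\}=-(\Phi'-\Phi)^*(\Phi'-\Phi)$. The inverse retraction has functional part $\Phi'Z-\Phi$, where $Z$ solves $\mathrm{sym}(\Phi^*\Phi'Z)=I$. The map $\mathrm{sym}$ is a bijection from the symmetric, or upper triangular, matrices onto the symmetric ones. Since $\Phi^*\Phi'$ is close to $I$, the preceding identity gives $Z=I+O(\|\Delta\|_2^2)$.

**Gradients.** Both losses have the form $\ell_k(\Psi)=L_k\{\Phi(t_{k1}),\dots,\Phi(t_{km_k}),\vartheta\}$. On bounded sets, the first three derivatives of $L_k$ are at most $CE_k$, where $E_k=1+|y_k|^2$. Every conditional moment of $E_k$ given the design is bounded. Moreover,
$$\partial\ell_k=\Big(\sum_j\pi(\cdot,t_{kj})\partial_jL_k,\ \partial_\vartheta L_k\Big).$$
With $c$ as in (S1), define an envelope and a weighted norm by
$$e_k(x)=E_k\Big(1+\sum_jJ^de^{-cJ|x-t_{kj}|}\Big),\qquad\|v\|_{(k)}=\sup_x\frac{|v(x)|}{e_k(x)}\le\|v\|_\infty .$$
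Direct integration gives
$$E_k\le e_k\le CpE_k,\quad\|e_k\|_1\le CE_k,\quad\|e_k\|_2^2\le CpE_k^2,\quad\mathbb Ee_k(x)\le C,\quad\mathbb Ee_k(x)^2\le Cp. \tag{S4}$$
In particular, $\|\Phi_1\mathrm{sym}(\Phi_2^*V)\|_{(k)}\le C\|\Phi_1\|_\infty\|\Phi_2\|_\infty\|V\|_{(k)}$. Extend $\nabla f_k$ to $\mathbb V$ by its formula. The product rule then yields the following fact.

> (G) If $\tau J^{2q}\le C$, then on uniformly bounded sets the map $\Psi\mapsto\nabla f_k(\Psi;\tau)$ and its first two derivatives are bounded from $\|\cdot\|_\infty$ to $\|\cdot\|_{(k)}$.

Until the end of Section S3, $\Psi^\circ\in\mathcal M$ and $\tau\ge0$ are arbitrary deterministic choices with $\|\Psi^\circ\|_\infty+\tau J^{2q}\le C$. Let $\mathbb T$ be the tangent space at $\Psi^\circ$. Put $\mathcal P=\mathcal P_{\Psi^\circ}$, $\xi_k=\nabla f_k(\Psi^\circ;\tau)$ and $\nabla h^\circ=\nabla h(\Psi^\circ)$.

The Riemannian Hessian $\hat H_k$ is the derivative of $\nabla f_k$ at $\Psi^\circ$, restricted and projected to $\mathbb T$. For $u=(U,\theta)$ and $v=(V,\theta')$ in $\mathbb T$,
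$$\langle v,\hat H_ku\rangle=\partial^2f_k[u,v]-\langle V,US_k\rangle,\qquad S_k=\mathrm{sym}(\Phi^{\circ*}\partial_\Phi f_k).$$
It is self-adjoint. With $H=\mathbb E\hat H_k$,
$$\|\hat H_ku\|_{(k)}\le C\|u\|_\infty,\quad\|\hat H_k\|_2\le CpE_k,\quad\|H\|_2\le\|H\|_\infty\le C,\quad\|\mathbb E\hat H_k^2\|_2\le Cp. \tag{S5}$$
The first three bounds follow from (G), (S4) and self-adjointness. For the last, square the inequality $\|\hat H_ku\|_2\le CE_k\{\sqrt p\sum_j|u(t_{kj})|+\|u\|_2\}$ and take expectations.

**Lemma S1.** *Let $\chi_k$ be martingale differences in $\mathbb T$, and let $Q_k$ be deterministic operators on $\mathbb T$. Suppose $\|Q_k\|_\infty\|\chi_k\|_{(k)}\le a_k$ with $a_k$ predictable. If $\max a_k\prec a$ and $\sum a_k^2\prec B^2$, for deterministic $a,B$, then $\|\sum Q_k\chi_k\|_\infty\prec\sqrt pB+pa$.*

*Proof.* By the Hahn–Banach and Riesz theorems, each coordinate of $(Q_k\chi_k)(x)$ is the integral of $\chi_k$ against a deterministic measure of total variation at most $\|Q_k\|_\infty$. By (S4) and Minkowski's inequality, its conditional second and $\nu$th moments are at most $Cpa_k^2$ and $C_\nu(pa_k)^\nu$.

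Stop the sum just before $a_k$ exceeds $N^{\epsilon'}a$ or $\sum_{i\le k} a_i^2$ exceeds $N^{2\epsilon'}B^2$. This rule is predictable and w.o.p. changes nothing. Burkholder's inequality bounds the $\nu$th moment of the stopped sum at $x$ by $C_\nu N^{1+\epsilon'\nu}(\sqrt pB+pa)^\nu$. Integrate over $x$, use $\|v\|_\infty^\nu\le C_\nu p\|v\|_\nu^\nu$, and apply Markov's inequality with $\nu$ large. ∎

### S2 Stability of the Random Recursion

Call $H$ *stable* if, for all finite sequences $a_i\in[0,c]$,
$$\Big\|\prod_i(I-a_iH)\Big\|_\nu\le C\exp\Big(-c\sum_ia_i\Big),\qquad\nu=2,\infty. \tag{S6}$$
Summing a Neumann series then gives $\|H^{-1}\|_2+\|H^{-1}\|_\infty\le C$. Write
$$\hat W_{k,j}=(I-\alpha_k\hat H_k)\cdots(I-\alpha_{j+1}\hat H_{j+1}),$$
and let $W_{k,j}$ be the same product with $H$.

**Lemma S2.** *If $H$ is stable, there are constants $C_1\ge1$ and $c_1>0$ for which the following holds w.o.p. For all $k_0\le j\le n\le N$ and all sequences in $\mathbb T$ satisfying $w_k=(I-\alpha_k\hat H_k)w_{k-1}+\alpha_kr_k$,*
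$$\|w_n\|_\infty\le C_1e^{-c_1A_{j,n}}\|w_j\|_\infty+C_1\max_{j<k\le n}\|r_k\|_{(k)} .$$

Blocking is a standard device for random matrix products; see Durmus et al. (2021). Bounding the first terms of a series entrywise and its tail spectrally is an idea used for eigenvectors by Eldridge, Belkin and Wang (2018).

*Proof.* Divide $(k_0,N]$ into consecutive blocks with total step size in $[\rho,2\rho]$, except that the last may be smaller. W.o.p., every block $B$ satisfies
$$\sup_x\sum_{k\in B}\alpha_ke_k(x)\le C\rho,\qquad\Big\|\sum_{k\in B}\alpha_k(\hat H_k-H)\Big\|_2\le\rho^{5/4}. \tag{S7}$$
To see this, truncate to $E_k\le N^{\epsilon'}$. W.o.p. this changes no summand, and it changes the means by less than any power of $N^{-1}$. By (S4) and (S5), the summands are then at most $CN^{\epsilon'}\rho^2\log N$, and the total variances are at most $C\rho^3\log N$. Bernstein's inequality makes both centred sums $\prec\rho^{3/2}$. For the first sum, one point per cell suffices, because $e_k$ varies by a bounded factor on each cell. From now on assume (S7).

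*One block.* Let $(j,k]$ lie inside a block. We have
$$\hat W_{k,j}-I=-\sum_{j<i\le k}\alpha_i\hat H_i\hat W_{i-1,j}.$$
By (S5) and (S7), $\|\hat W_{k,j}-I\|_\infty\le C\rho\max_i\|\hat W_{i-1,j}\|_\infty$, and hence $\|\hat W_{k,j}-I\|_\infty\le C\rho$. Substituting this back gives
$$\Big\|\hat W_{k,j}-I+\sum_{j<i\le k}\alpha_i\hat H_i\Big\|_\infty\le C\rho^2 .$$
The adjoint of this operator has the same form with the factors reversed, so it obeys the same bound. For any operator $T$, $\|T\|_2^2$ is an eigenvalue of $T^*T$ and is therefore at most $\|T^*\|_\infty\|T\|_\infty$. Thus the bound also holds in $\|\cdot\|_2$. The same estimates apply to $W_{k,j}$. The difference $D_B=\hat W_{k,j}-W_{k,j}$ over a block $B=(j,k]$ therefore satisfies
$$\|D_B\|_\infty\le C\rho,\qquad\|D_B\|_2\le C\rho^{5/4}.$$

*Many blocks.* Consider consecutive full blocks with total step size $A$. There are at most $A/\rho$ of them. Expand the corresponding product as $\sum_lT_l$, where $T_l$ collects the terms with exactly $l$ factors $D_B$.

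There are at most $(A/\rho)^l/l!$ such terms. Each contains at most $l+1$ uninterrupted products of factors $I-\alpha_iH$, with total step size at least $A-2l\rho$. By (S6),
$$\|T_l\|_\infty\le Ce^{-cA}\frac{(CA)^l}{l!},\qquad\|T_l\|_2\le Ce^{-cA}\frac{(C\rho^{1/4}A)^l}{l!}.$$
Choose a constant $l_0$ with $\sqrt p\,\rho^{l_0/8}\le1$, which is possible because $\rho\le N^{-(1-\alpha)/2}$. Use the first bound for $l<l_0$. For $l\ge l_0$, use the second together with $\|T_l\|_\infty\le C\sqrt p\|T_l\|_2$. This gives
$$\sum_l\|T_l\|_\infty\le Ce^{-cA}\{(1+A)^{l_0}+e^{C\rho^{1/8}A}\}\le Ce^{-cA/2}.$$
Incomplete blocks at the two ends cost a constant factor. Hence $\|\hat W_{k,j}\|_\infty\le Ce^{-cA_{j,k}/2}$ for all $j\le k$.

*Forcing.* Put $r_{\max}=\max\|r_k\|_{(k)}$. Within a block, the solution started from zero satisfies $\max\|w_k\|_\infty\le C\rho\max\|w_k\|_\infty+C\rho r_{\max}$ by (S7). It is therefore at most $C\rho r_{\max}$. Propagate each block's contribution to time $n$ and sum. The total is at most $Cr_{\max}\sum_{i\ge0}\rho e^{-ci\rho}\le Cr_{\max}$. ∎

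### S3 A Linear Expansion Uniform in the Tuning Path

A bar over $\xi$, $\tau$ or $v$ denotes the arithmetic mean over $k_1<k\le N$.

**Proposition S1.** *Let $H$ be stable and let $\omega\ge0$ be deterministic. Put*
$$b=\|\mathbb E\xi_k\|_\infty+\omega J^{-2q}\|\nabla h^\circ\|_\infty,\qquad D=\rho+b,$$
*and suppose $\omega+b\le N^{-c}$. There is a constant $\epsilon_0>0$ such that*
$$\sup\big\|\bar\Psi_N-\Psi^\circ+H^{-1}\{\bar\xi+(\bar\tau-\tau)\nabla h^\circ\}\big\|_\infty\prec D(D+\omega+N^{\alpha-1}).$$
*The supremum is over all starts with $\|\Psi_{k_0}-\Psi^\circ\|_\infty\le\epsilon_0$ and all paths with $\max_k|\tau_k-\tau|\le\omega J^{-2q}$. W.o.p., all these averages are well defined.*

*Proof.* Unmarked norms are uniform norms. None of the events below depends on the start or the path.

*Step 1: the linear recursion.* Define $v_{k_0}=0$ and
$$v_k=(I-\alpha_k\hat H_k)v_{k-1}-\alpha_k\{\xi_k+(\tau_k-\tau)\nabla h^\circ\}. \tag{S8}$$
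Split $v=v^0+v^1$, where $v^0$ is driven by $\xi_k$ alone and is therefore adapted. Lemma S2 gives $\max\|v^1_k\|\le Cb$ w.o.p.

As in Aguech, Moulines and Priouret (2000), compare $v^0$ with
$$z_k=-\sum_{k_0<j\le k}\alpha_jW_{k,j}(\xi_j-\mathbb E\xi_j).$$
Lemma S1 with $a_j=C\alpha_je^{-cA_{j,k}}$ gives $\max\|z_k\|\prec\rho+\rho^2$. The difference $v^0-z$ obeys the recursion of Lemma S2 with $r_k=-(\hat H_k-H)z_{k-1}-\mathbb E\xi_k$. Therefore
$$\max_k\big(\|v_k^0\|+\|v_k\|\big)\prec D. \tag{S9}$$

*Step 2: the nonlinear recursion.* Put $\Delta_k=\Psi_k-\Psi^\circ$ and $w_k=\mathcal P\Delta_k-v_k$. Take $\epsilon'$ so small that $D'=N^{\epsilon'}D\to0$, and set $\mathcal E=D'(D'+\omega)$. W.o.p., $\|v_k\|\le D'$ and $\alpha_kpE_k^2\le D'^2$ for all $k$.

Let $\epsilon_1$ be a small constant, and suppose $\|\Delta_{k-1}\|\le\epsilon_1$. By (G) and (S4), the next gradient step has uniform norm at most $C\alpha_kpE_k=o(1)$ and squared $L^2$ norm at most $C\alpha_k^2pE_k^2$. Thus $\|\Delta_k-\Delta_{k-1}\|=o(1)$.

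Expand the gradient about $\Psi^\circ$ using (G), apply (S3), project onto $\mathbb T$ and subtract (S8). The result is
$$w_k=(I-\alpha_k\hat H_k)w_{k-1}+\alpha_kr_k,\qquad\|r_k\|_{(k)}\le C\big(\|\Delta_{k-1}\|^2+\omega\|\Delta_{k-1}\|+D'^2\big).$$
The first term covers the Taylor remainder and the normal part of $\Delta_{k-1}$. The second covers $(\tau_k-\tau)\{\nabla h(\Psi_{k-1})-\nabla h^\circ\}$, and the third covers the retraction.

By (S3), $\|\Delta_{k-1}\|\le2\|\mathcal P\Delta_{k-1}\|\le2(\|w_{k-1}\|+D')$. Hence $\|r_k\|_{(k)}\le C(\epsilon_1\|w_{k-1}\|+\mathcal E)$, with $C$ independent of $\epsilon_1$. Fix $\epsilon_1$ small enough. As long as the iterates remain within $\epsilon_1$ of $\Psi^\circ$, Lemma S2 gives
$$\|w_n\|\le C_1e^{-c_1A_{j,n}}\|w_j\|+\frac1{8C_1}\max_{j\le k<n}\|w_k\|+C\mathcal E.$$
Taking a maximum and then substituting it back yields
$$\max_{j\le k\le n}\|w_k\|\le2C_1\|w_j\|+C\mathcal E,\qquad\|w_n\|\le\big(C_1e^{-c_1A_{j,n}}+\tfrac14\big)\|w_j\|+C\mathcal E. \tag{S10}$$

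Suppose $n$ is the first index with $\|\Delta_n\|>\epsilon_1/2$. The increments are $o(1)$, so $\|\Delta_n\|\le\epsilon_1$. The first bound in (S10), with $j=k_0$, then gives $\|\Delta_n\|\le C\epsilon_0+o(1)$. This is a contradiction for small $\epsilon_0$. The iterates therefore never leave the neighbourhood.

By the second bound in (S10), $\|w_k\|$ halves, up to an additive $C\mathcal E$, over every stretch whose total step size is a large constant. Since $A_{k_0,k_1}\ge cN^{1-\alpha}/\log N$ and $\mathcal E\ge N^{-1}$, we obtain $\|w_k\|\le C\mathcal E$ for $k\ge k_1$. Together with (S3), this gives
$$\max_{k\ge k_1}\|\Delta_k\|\prec D,\qquad\max_{k\ge k_1}\|\Delta_k-v_k\|\prec D(D+\omega). \tag{S11}$$

*Step 3: arithmetic averaging.* Following Polyak and Juditsky (1992), rewrite (S8) as
$$Hv_{k-1}+\xi_k+(\tau_k-\tau)\nabla h^\circ=\frac{v_{k-1}-v_k}{\alpha_k}-(\hat H_k-H)v^0_{k-1}-(\hat H_k-H)v^1_{k-1},$$
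and sum over $k_1<k\le N$. By summation by parts, the first sum on the right is at most $2\max\|v_k\|/\alpha_N\prec DN^\alpha$. By Lemma S1 and (S9), the second is $\prec D\sqrt{pN}\le ND\rho$.

The third sum need not be a martingale. However, it equals $\sum_j\alpha_j(\tau_j-\tau)Y_j$, where
$$Y_j=\sum_{\max(j,k_1)<k\le N}(\hat H_k-H)\hat W_{k-1,j}\nabla h^\circ .$$
Each $Y_j$ is a martingale sum that does not involve the path. Lemmas S1 and S2 give $\|Y_j\|\prec(\sqrt{pN^\alpha}+p)\|\nabla h^\circ\|$, so the third sum is $\prec N\rho b$.

Replacing $v_{k-1}$ by $v_k$ on the left changes the sum by $\prec D$. Hence
$$\|\bar v+H^{-1}\{\bar\xi+(\bar\tau-\tau)\nabla h^\circ\}\|\prec D(\rho+N^{\alpha-1}). \tag{S12}$$

*Step 4: Riemannian averaging.* Put $\bar\Delta_k=\bar\Psi_k-\Psi^\circ$ and $i=k-k_1$. By (S3),
$$i\bar\Delta_k=(i-1)\bar\Delta_{k-1}+\Delta_k+O(\|\Delta_k-\bar\Delta_{k-1}\|^2).$$
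Sum this identity and use induction to obtain $\|\bar\Delta_k\|\le2\max_{l>k_1}\|\Delta_l\|$. All the inverse retractions therefore exist, and $\bar\Delta_N$ differs from the arithmetic mean of the $\Delta_k$ by $\prec D^2$. Combining this with (S11) and (S12) completes the proof. ∎

### S4 The Population Hessian

Now impose Assumptions 1–5. Let $\mathbb T_0$ be the set of all $u=(U,\theta)$ with $U\in L^2(\mathcal T)^R$ and $\mathrm{sym}(\Phi_0^*U)=0$. Related curvature calculations for $d=1$ appear in Paul and Peng (2009) and He, Huang and He (2024).

**Lemma S3.** *Take $\tilde g=g$ if the loss is (2). Then $\mathbb E\,\partial\ell_k(\Psi_0)[u]=0$ for all $u$, and $\mathbb E\,\partial^2\ell_k(\Psi_0)[u,u]\ge c\|u\|_2^2$ on $\mathbb T_0$. If the error law is not supported on two points, then also $\mathrm{Var}\{\partial\ell_k(\Psi_0)[u]\}\ge c\|u\|_2^2$ on $\mathbb T_0$.*

*Proof.* A dot denotes differentiation in direction $u$. For $u\in\mathbb T_0$, write $U=\Phi_0\Omega+U^\perp$, with $\Omega$ skew-symmetric and $\Phi_0^*U^\perp=0$. Orthogonality and the eigengaps give
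$$\|\dot\gamma_\Psi\|_2^2=\sum_r\dot\lambda_r^2+\sum_{l\ne r}(\lambda_r-\lambda_l)^2\Omega_{lr}^2+2\sum_r\lambda_r^2\|U_r^\perp\|_2^2\ge c(\|U\|_2^2+|\dot\eta|^2). \tag{S13}$$

For loss (1), the conditional risk given the design is $\mathrm{tr}(\Sigma^{-1}\Sigma_0)+\log|\Sigma|$, where $\Sigma_0$ is the true covariance matrix. At $\Psi_0$ its first derivative vanishes. Its second derivative is $\mathrm{tr}\{(\Sigma_0^{-1}\dot\Sigma)^2\}\ge c\|\dot\Sigma\|_F^2$.

An off-diagonal entry gives $\mathbb E\|\dot\Sigma\|_F^2\ge c\|\dot\gamma_\Psi\|_2^2$. A diagonal entry gives $\mathbb E\|\dot\Sigma\|_F^2\ge c\dot\zeta^2-C(\|U\|_2^2+|\dot\eta|^2)$. By (S13), a suitable convex combination yields $\mathbb E\|\dot\Sigma\|_F^2\ge c\|u\|_2^2$.

For loss (2), the risk is $\mathbb E\{m(m-1)\}\|\gamma-\gamma_\Psi\|_2^2$ plus a constant. The operator $\gamma_-=\gamma-\gamma_{\Psi_0}$ annihilates $\phi_1,\dots,\phi_R$, so the first derivative vanishes. By (S13), the second derivative of the squared norm is
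$$2\|\dot\gamma_\Psi\|_2^2-4\sum_r\lambda_r\langle U_r^\perp,\gamma_-U_r^\perp\rangle\ge2(1-\lambda_{R+1}/\lambda_R)\|\dot\gamma_\Psi\|_2^2 .$$

In both cases, $\partial\ell_k(\Psi_0)[u]$ is $y^\top Qy$ plus a function of the design. Either $Q=-\Sigma_0^{-1}\dot\Sigma\Sigma_0^{-1}$, or $Q$ has zero diagonal and $Q_{jl}=-2\dot\gamma_\Psi(t_j,t_l)/\{g(t_j)g(t_l)\}$. Thus $\mathbb E\|Q\|_F^2\ge c\|u\|_2^2$.

Condition on the design and the field. Up to a constant, $y^\top Qy$ is then a sum of uncorrelated terms $2Q_{jl}\varepsilon_j\varepsilon_l$, $j<l$, and $Q_{jj}\varepsilon_j^2+a_j\varepsilon_j$, for some numbers $a_j$. Since $1,\varepsilon,\varepsilon^2$ are linearly independent, its conditional variance is at least $c\|Q\|_F^2$. ∎

**Lemma S4.** *Let $\Psi^\circ$ be given by (3). Uniformly over $\tau\in[0,\tau_{\max}]$, the operator $H$ is stable, and*
$$\|\Psi^\circ-\Psi_0\|_\infty+\|\mathbb E\xi_k\|_\infty+\tau_{\max}\|\nabla h^\circ\|_\infty\le Cb_N.$$
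*If the error law is not supported on two points, then $\mathrm{Var}\langle u,\xi_k\rangle\asymp\|u\|_2^2$ on $\mathbb T$.*

*Proof.* By (S2), $\|\Psi^\circ-\Psi_0\|_\infty\le CJ^{-s}$ and $\tau_{\max}\|\Gamma\Phi^\circ\|_\infty\le Cb_N$. Passing from $(\Psi_0,g)$ to $(\Psi^\circ,\tilde g)$ changes the first two derivatives of $L_k$ by at most $CJ^{-s}E_k$. Lemma S3 and (S4) therefore give $\|\partial F(\Psi^\circ;\tau)\|_\infty\le Cb_N$. This proves the displayed bound. It also shows that $S=\mathbb ES_k$ is $O(b_N)$, where $b_N\le CJ^{-\min(s,q)}\to0$.

Consider the symmetric form
$$\mathcal B[u,v]=\mathbb E\,\partial^2\ell_k(\Psi^\circ)[u,v]-\langle V,US\rangle .$$
It is bounded on $L^2$, and differs from the form in Lemma S3 by $o(1)$ in norm. Hence $\mathcal B[u,u]\ge c\|u\|_2^2$ on $\mathbb T_0$. Each $u\in\mathbb T$ is within $CJ^{-s}\|u\|_2$ of $\mathbb T_0$, and the penalty is nonnegative. It follows that $cI\preceq H\preceq CI$, which gives (S6) for $\nu=2$. The variance bound transfers from Lemma S3 by the same two perturbations.

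For $\nu=\infty$, separate the terms of $\partial^2\ell_k$ in which both derivatives act at the same location. Independence of distinct locations gives
$$\mathcal B[u,v]=\int UMV^\top+\mathcal K[u,v],\qquad|\mathcal K[u,v]|\le C\|u\|_1\|v\|_1,$$
with $M(t)$ a bounded symmetric matrix. Let $\theta=0$, and let $U$ be a unit vector times the $L^2$-normalized indicator of a shrinking ball. Then $\|u\|_1\to0$, and the distance from $u$ to $\mathbb T_0$ is at most $C\|u\|_1$. Lebesgue differentiation shows that $M(t)\succeq cI$ almost everywhere.

Define the operator $\mathcal LU=\Pi(UM)+\tau\Gamma U$ on $\mathbb S^R$. We first prove (S6) for $\mathcal L$, by the weighting argument of Combes and Thomas (1973). Its extension $\tilde{\mathcal L}=\mathcal L\Pi+I-\Pi$ to $L^2$ is self-adjoint with spectrum in $[c,C]$. By (S1), $\tilde{\mathcal L}-I$ has a kernel bounded by $CJ^de^{-cJ|x-t|}$.

Fix $x_0$ and let $\varpi(x)=e^{-\mu J|x-x_0|}$. The kernel of $\varpi\tilde{\mathcal L}\varpi^{-1}-\tilde{\mathcal L}$ is bounded by $CJ^de^{-cJ|x-t|}(e^{\mu J|x-t|}-1)$. By Schur's test, its $L^2$ operator norm is at most $C\mu$ for small $\mu$. Fixing a small $\mu>0$, we get $\|\varpi(I-a\tilde{\mathcal L})\varpi^{-1}\|_2\le1-ca$ for small $a\ge0$.

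Put $U'=\prod_i(I-a_i\mathcal L)U$ and $A=\sum a_i$. The inverse inequality on a cell containing $x_0$ gives
$$|U'(x_0)|\le CJ^{d/2}\|\varpi U'\|_2\le CJ^{d/2}e^{-cA}\|\varpi U\|_2\le Ce^{-cA}\|U\|_\infty .$$

Let $\mathcal L$ act as the identity on the Euclidean coordinates. By (S1), the operator on $\mathbb V$ representing $\mathcal K$ is bounded from $L^2$ to $L^\infty$. The same is true of $I-\mathcal P$. Hence $\|(H-\mathcal L)u\|_\infty\le C\|u\|_2$ on $\mathbb T$.

Finally, let $u_n=(I-a_nH)u_{n-1}$ and $A_n=\sum_{i\le n}a_i$. Write $u_n=(I-a_n\mathcal L)u_{n-1}-a_n(H-\mathcal L)u_{n-1}$, and use the $L^2$ decay already proved. This gives
$$\|u_n\|_\infty\le Ce^{-cA_n}\|u_0\|_\infty+C\sum_{i\le n}a_ie^{-c(A_n-A_i)}e^{-cA_{i-1}}\|u_0\|_2\le C(1+A_n)e^{-cA_n}\|u_0\|_\infty ,$$
which is (S6) with a smaller $c$. ∎

### S5 Proofs of the Theorems

**Initialization.** Each product of cubes in Step 1 receives a given subject with probability at least $c(\log N)^{-2d}$. Apply Burkholder's inequality to the sums and the counts. W.o.p., all the cube averages are within $o(1)$ of their conditional means. Continuity of $\gamma$ then gives $\|\tilde\gamma-\gamma\|_\infty=o(1)$, and the estimate of $\sigma^2$ is consistent.

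The top $R$ eigenvalues are simple, so the estimated eigenvalues converge, and the estimated eigenfunctions converge in $L^2$ up to sign. The identity $\tilde\phi_r=\tilde\lambda_r^{-1}\int\tilde\gamma(\cdot,t)\tilde\phi_r(t)\,dt$ makes this convergence uniform. By (S1) and (S2), projection and orthonormalization preserve it. Hence $\|\Psi_{k_0}-\Psi^\circ\|_\infty\le\epsilon_0$ w.o.p., for one of the $2^R$ choices of signs.

**Proof of Theorem 1.** Take a grid in $[0,\tau_{\max}]$ starting at zero with spacing $J^{-2q}\omega_N$, and let $\omega=\min(\tau_{\max}J^{2q},2\omega_N)$. The grid has polynomially many points, and every admissible path is within $\omega J^{-2q}$ of one of them.

Apply Proposition S1 to each grid point and each choice of signs. By Lemma S4, $b\le Cb_N\le N^{-c}$. We have $\rho=(p/N)^{1/2}N^{(1-\alpha)/2}$. By Assumption 5, each of $\rho$, $\omega$ and $N^{\alpha-1}$ is at most $N^{-(1-\alpha)/2-c}$. Therefore, w.o.p. and for all admissible paths,
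$$\big\|\bar\Psi_N-\Psi_0+H^{-1}(\bar\xi-\mathbb E\bar\xi)\big\|_\infty\le Cb_N+N^{-c}(p/N)^{1/2}, \tag{S14}$$
where $H$ belongs to the grid point of the path.

The centred mean $\bar\xi-\mathbb E\bar\xi$ does not depend on $\tau$, and $H^{-1}$ is uniformly bounded in both norms. By (S4), $\mathbb E\|\bar\xi-\mathbb E\bar\xi\|_2^2\le Cp/N$, which proves the $L^2$ bound.

The uniform norm of a spline is at most a constant times its maximum over $O(p)$ points, obtained by placing a fixed interpolation grid in each cell. At each such point, the summands have variance at most $Cp$. After truncation to $E_k\le N^{\epsilon'}$, they are bounded by $CpN^{\epsilon'}$. Since $p\le N^{1-c}$, Bernstein's inequality with small $\epsilon'$ gives $\|\bar\xi-\mathbb E\bar\xi\|_\infty\le C(p\log N/N)^{1/2}$ with probability $1-O(N^{-3})$. This proves the uniform bound.

The stated cap gives $b_N=O(J^{-s})$. The condition $\alpha>(s+d)/(2s+d)$ is equivalent to $d/(2s+d)<2\alpha-1$, so both choices of $J$ satisfy Assumption 5 for small $\epsilon$. Substitution gives the two rates. ∎

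**Proof of Theorem 2.** Condition on the first $k_0$ subjects, which fixes $\tau$ and the signs. On the event that the initialization succeeds, the argument above gives (S14) with this $\tau$.

Let $\mathbf e_r$ be the $r$th unit row vector, and put $a_t=H^{-1}\mathcal P(\pi(\cdot,t)\mathbf e_r,0)$. For $v\in\mathbb T$, the $r$th component of $H^{-1}v$ at $t$ is $\langle a_t,v\rangle$. Thus, w.o.p. and uniformly in $t$,
$$\bar\phi_r(t)-\phi_r(t)=-\frac1{N-k_1}\sum_{k_1<k\le N}\langle a_t,\xi_k-\mathbb E\xi_k\rangle+o\{(p/N)^{1/2}\}.$$

We have $\|\pi(\cdot,t)\|_2^2=\pi(t,t)\asymp p$. The part removed by $\mathcal P$ has norm at most $C\|\pi(\cdot,t)\|_1\le C$. Since $p\to\infty$, it follows that $\|a_t\|_2^2\asymp p$ and $\|a_t\|_\infty\le Cp$.

By Lemma S4, the i.i.d. summands have variance $V_r(t)\asymp p$. Their third absolute moments are at most $C\|a_t\|_\infty\|a_t\|_2^2\le Cp^2$. The Berry–Esseen theorem bounds the normal approximation error by $C(p/N)^{1/2}$, uniformly in $t$ and the conditioning. As $k_1/N\to0$, the result follows. ∎

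**Proof of Theorem 3.** For fixed $J$, all norms on $\mathbb T$ are equivalent, so the positive definite $H$ is stable. Apply Proposition S1 with $\Psi^\circ=\Psi_\star$, $\tau=\tau_\star$ and $\omega=Ck_0^{1-\beta}$. Here $\mathbb E\xi_k=0$ and $b\le C\omega$. For every $\epsilon'>0$, with probability tending to one, the remainder is at most
$$N^{\epsilon'}\big(N^{-\alpha}+N^{2(1-\beta)}+N^{\alpha/2-1}+N^{\alpha-\beta}\big).$$
In (a), this is $o(N^{-1/2})$ for small $\epsilon'$, and the central limit theorem for $\bar\xi$ gives the claim. In (b), both the remainder and $\bar\xi$ are $o_P(N^{1-\beta})$, while $\bar\tau-\tau_\star\sim N^{1-\beta}/(2-\beta)$. ∎
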